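\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\newtheorem{formulation}{Formulation}
\newtheorem{alemma}{Lemma}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\title{An Asymptotically Sharp Quantitative Arrow Theorem\\ for Total Preference Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-30pt}

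\begin{abstract}
Arrow's Impossibility Theorem forces a non-dictatorial social welfare function satisfying Unrestricted Domain, Unanimity and Independence of Irrelevant Alternatives (IIA) to produce a preference cycle. Livson and Prokopenko showed that some profile even produces a total cycle, one that passes through all $m\ge3$ alternatives. We study how often this must happen, assuming only Unrestricted Domain and IIA. Ballots are independent, uniformly random strict orders, and the aggregate may contain ties. If a function is at distance $\eps$ from the IIA functions without total cycles, it produces one with probability at least $c_m\eps^{\kappa}$, where $c_m>0$ and $\kappa$ depend only on $m$. Our main result determines the optimal exponent up to a vanishing additive error: for all sufficiently large $m$, it lies between $\log_2 m!$ and $\log_2 m!+1/\log_2 m$. We also classify, for every $m\ge3$ and with ties allowed in ballots, the IIA functions that never produce a total cycle.
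\end{abstract}

\section{Introduction}

By Arrow's Impossibility Theorem~\cite{arrow}, a method for aggregating rankings of three or more alternatives cannot have transitive outcomes if it satisfies Unrestricted Domain, Unanimity, Independence of Irrelevant Alternatives (IIA) and Non-Dictatorship. The familiar instance is Condorcet's Paradox, in which pairwise majorities form a cycle.

A short cycle may be harmless, since it may involve only alternatives that are beaten by all the others. Building on D'Antoni~\cite{dantoni}, Livson and Prokopenko~\cite[Theorem 4.3.2]{lp} proved that a more serious failure is also unavoidable.

\begin{formulation}\label{form:lp}
Under Unrestricted Domain, Unanimity, IIA and Non-Dictatorship, the aggregate of some profile has a \emph{total} preference cycle, i.e., one through all $m\ge3$ alternatives.
\end{formulation}

This guarantees one profile among a number that grows exponentially with the electorate. It leaves open whether a large society could make total cycles negligibly rare.

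Our main objective is to answer this question with the correct exponent. Let the ballots be independent, uniformly random strict orders, and let $\cyc(w)$ be the probability that a social welfare function $w$ produces a total cycle. Let $\eps(w)$ be the least probability with which $w$ disagrees with an IIA function that never produces one. We prove the following (Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}).

\begin{formulation}\label{form:new}
For every sufficiently large $m$ there is $c_m>0$ such that, for any number of individuals, every $w$ satisfying Unrestricted Domain and IIA has
\[
\cyc(w)\ \ge\ c_m\,\eps(w)^{\log_2 m!\,+\,1/\log_2 m}.
\]
For every $m\ge3$, such a bound holds with some finite exponent and fails with any exponent below $\log_2 m!$.
\end{formulation}

Thus the optimal exponent is $\log_2 m!+o(1)$. For comparison, Keller~\cite{keller} obtained the exponent $3$, for every $m$, for the probability that a tie-free aggregate has a cycle of some length. We do not optimise $c_m$ or the threshold on $m$, which is very large in our proof.

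We also remove Unanimity from Formulation~\ref{form:lp} in its original setting, where both ballots and aggregates may contain ties (Theorem~\ref{thm:exact}). For every $m\ge3$, an IIA function without total cycles is null, is dictatorial or inversely dictatorial, or always places a fixed set of alternatives above the rest. Formulation~\ref{form:lp} follows at once.

\section{Background}

\subsection{Arrow's Impossibility Theorem and Total Cycles}

Fix a set $\A$ of $m\ge3$ alternatives and $N$ individuals. For a complete relation $\succeq$ on $\A$, we write $a\succ b$ when $a$ is strictly preferred to $b$. A \term{weak order} is a complete transitive relation, and a \term{strict order} is one without ties. A \term{profile} consists of $N$ weak orders, called ballots. As in~\cite{lp}, a \term{social welfare function} maps profiles to complete relations, called aggregates, which need not be transitive.

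\begin{definition}
A social welfare function satisfies:
\begin{itemize}[itemsep=0pt]
\item \textbf{Unrestricted Domain} if it is defined on every profile;
\item \textbf{IIA} if the aggregate comparison of each pair is determined by the individual comparisons of that pair;
\item \textbf{Unanimity} if every strict preference common to all ballots appears in the aggregate;
\item \textbf{Non-Dictatorship} if no individual's strict preferences always appear in the aggregate.
\end{itemize}
A \term{total preference cycle} is an enumeration of $\A$ with $a_1\succeq a_2\succeq\dots\succeq a_m\succeq a_1$ in which at least one step is strict.
\end{definition}

Wilson~\cite{wilson} studied transitive aggregation without Unanimity, and Mossel~\cite{mossel-exact} gave a full classification in the strict case. Theorem~\ref{thm:exact} is a result of the same kind, with transitivity weakened to the absence of total cycles.

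\subsection{The Probability of a Cycle}

Kalai~\cite{kalai} proved the first quantitative Arrow theorem, for neutral functions. Mossel~\cite{mossel} removed neutrality. Keller~\cite{keller} then showed that a tie-free IIA function at distance $\eps$ from the transitive IIA functions is intransitive with probability at least $C(\eps/m^2)^3$, and that the exponent $3$ is optimal. These results do not guarantee total cycles. For instance, a function may always put one alternative first and use majority voting on the others.

For majority voting itself, total cycles become overwhelmingly likely as $m$ grows. Bell~\cite{bell} proved this for large electorates, and Berchenko and Liu~\cite{bl} found the rate for a fixed odd number of at least three voters. Our question concerns the worst case over all IIA functions.

\subsection{Polymorphisms and Product Inequalities}

Along a fixed enumeration of $\A$, the comparisons made by a strict ballot are constrained only by not all pointing the same way. Tuples of functions that preserve such a constraint are called generalised polymorphisms. Filmus~\cite{filmus} classified them for symmetric Boolean constraints. Alekseev and Filmus~\cite{af} showed that approximate generalised polymorphisms of Boolean constraints are close to exact ones. Together, these results give a version of our Proposition~\ref{prop:cycle} with a tower-type bound.

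To find the exponent, we prove an inequality for one ballot and apply it to each individual in turn. This is the usual strategy for reverse hypercontractive inequalities~\cite{borell,mos}, which Mossel~\cite{mossel} brought to Arrow's theorem. Those inequalities do not apply directly here, because two patterns of comparisons around a cycle are impossible. We also use a stopping argument in the spirit of Barber\`a's pivotal voters~\cite{barbera}. Beyond textbook facts, the only result that we quote is Camion's theorem.

\section{Framework}

Throughout, $\log$ has base $2$, $u_+=\max\{u,0\}$, and
\[
\lambda_m:=\log m!+\frac1{\log m}.
\]
We write $X\gtrsim Y$ if $X\ge cY$ for some $c>0$ depending only on $m$.

\subsection{Weak Orders and Preference Cycles}

Given an enumeration $a_1,\dots,a_m$ of $\A$, with indices in $\Z_m$, we call the pair $a_ja_{j+1}$ \term{link} $j$. The \term{pattern} of a ballot is the vector in $\{-1,0,1\}^m$ whose $j$th entry is $1$ if $a_j\succ a_{j+1}$, is $-1$ if $a_{j+1}\succ a_j$, and is $0$ for a tie.

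\begin{note}\label{note:patterns}
Any values on $m-1$ links extend to the pattern of a weak order: assign utilities successively along the path. Any vector containing both $1$ and $-1$ is also a pattern, since the positive and negative utility differences can be scaled to sum to zero. If it has no zero entry, perturbing the utilities gives a strict order with that pattern.
\end{note}

A digraph is \term{semicomplete} if every two vertices are joined by at least one arc, and \term{strong} if each vertex can be reached from every other. An arc is \term{one-way} if its reverse is absent. Camion's theorem, in its semicomplete form, says that every strong semicomplete digraph on at least three vertices has a Hamiltonian cycle~\cite{camion,bjg}. We need a refinement, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:graph}
If a strong semicomplete digraph on $m\ge3$ vertices has a one-way arc, then some Hamiltonian cycle contains a one-way arc.
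\end{lemma}

\subsection{Profiles}

The \term{row} $r_{ab}\in\{-1,0,1\}^N$ of a profile lists the individual comparisons of $a$ with $b$, where $1$ means $a\succ b$. A row is \term{strict} if it has no zero entry. We write $r^j$ for the row of link $j$.

All probabilities refer to $N$ independent, uniformly random strict orders. The pattern $x$ of one such ballot is given by $x_j=\operatorname{sign}(U_j-U_{j+1})$, where the $U_j$ are independent and uniform on $[0,1]$. It has the following properties.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item Each non-constant vector in $\{-1,1\}^m$ has probability at least $1/m!$. Each choice of signs on $\ell<m$ consecutive links has probability at least $1/(\ell+1)!$.
\item Sets of links that involve disjoint sets of alternatives have mutually independent signs.
\item The vectors $x$ and $-x$ have the same law, and $\E x_jx_{j+1}=-1/3$.
\end{enumerate}
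As in~\cite{kalai}, (P3) and the Fourier--Walsh expansion give, for real functions $u,v$ of strict rows,
\begin{equation}\label{eq:cov}
\operatorname{Cov}\bigl(u(r^1),v(r^2)\bigr)=\sum_{S\ne\emptyset}(-\tfrac13)^{|S|}\hat u(S)\hat v(S)\le\tfrac16(\operatorname{Var}u+\operatorname{Var}v).
\end{equation}

\subsection{Social Welfare Functions}

From now on, every social welfare function $w$ satisfies Unrestricted Domain and IIA. It is therefore given by pairwise comparison functions $s_{ab}:\{-1,0,1\}^N\to\{-1,0,1\}$ with $s_{ba}(r)=-s_{ab}(-r)$.

\begin{definition}
We call $w$ \term{degenerate} if it is one of the following.
\begin{itemize}[itemsep=0pt]
\item \textbf{Null:} every $s_{ab}$ is identically $0$.
\item \textbf{Split:} for some $\emptyset\ne S\subsetneq\A$, we have $s_{ab}\equiv1$ for all $a\in S$ and $b\notin S$.
\item \textbf{$(i,\sigma)$-dictatorial}, for an individual $i$ and $\sigma=\pm1$: for all pairs, $s_{ab}(r)=\sigma r_i$ whenever $r_i\ne0$. The case $\sigma=-1$ is an inverse dictatorship.
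\end{itemize}
For a random profile $P$, put
\[
\cyc(w):=\Pr[w(P)\text{ has a total preference cycle}],\qquad
\eps(w):=\min_{w'\text{ degenerate}}\Pr[w(P)\ne w'(P)].
\]
\end{definition}

Degenerate functions have no total cycles on strict profiles, so $\cyc(w)\le\eps(w)$. Section~\ref{sec:further} shows that this definition of $\eps(w)$ agrees with the one in the introduction.

\begin{definition}\label{def:link}
The \term{link functions} of $w$ for an enumeration $a_1,\dots,a_m$ are
\[
f_1(r):=\one[s_{a_1a_2}(r)=1],\qquad f_j(r):=\one[s_{a_ja_{j+1}}(r)\ge0]\quad(2\le j\le m).
\]
\end{definition}

\begin{note}\label{note:equal}
If $f_1(r^1)=\dots=f_m(r^m)$ on a profile, its aggregate has a total preference cycle. The cycle follows the enumeration if the common value is $1$, and follows its reverse if the common value is $0$.
\end{note}

\section{Results}

\subsection{Properties of Link Functions}

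The source of the exponent $\lambda_m$ is the following inequality for a single random ballot. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:one}
There are absolute constants $K\ge1$ and $m_0$ with the following properties. Below, $k\ne l$, the numbers $\alpha,\beta$ are arbitrary reals, and the $\theta_j$ are arbitrary in $[-1,1]$.
\begin{enumerate}
\item For every $m\ge3$ there is $c\ge1$, depending only on $m$, such that
\[
\E\Bigl[(1+\alpha x_k+\beta x_l)_+^{2c}\prod_{j\ne k,l}(1+\theta_jx_j)^c\Bigr]\ge1.
\]
\end{enumerate}
For $m\ge m_0$ and each set $\Sigma$ of one or two links, there are exponents $0<c_j\le\log m$ $(j\notin\Sigma)$, depending only on $m$ and $\Sigma$ and summing to $\lambda_m$, such that $F:=\prod_{j\notin\Sigma}(1+\theta_jx_j)^{c_j}$ satisfies the following.
\begin{enumerate}[start=2]
\item If $\Sigma=\{k,l\}$, then $\E[(1+\alpha x_k+\beta x_l)_+^{2K}F]\ge1$.
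\item If $\Sigma=\{k\}$, then for each $\theta$ at least one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\E[(1+\alpha x_k)_+^KF]\ge1$ for all $\alpha$;
\item $\E F\ge1$, and $|\theta_j|\ge0.99$ for all but at most $m/10$ links $j\ne k$.
\end{enumerate}
\end{enumerate}
\end{lemma}

We enlarge $m_0$ when necessary. In the rest of this subsection, $f_1,\dots,f_m:\{-1,1\}^N\to\{0,1\}$ are arbitrary, $N\ge0$, each $f_j$ is evaluated at $r^j$, and $p_j:=\E f_j$.

\begin{lemma}\label{lem:many}
Let $\Pi:=\Pr[f_1=\dots=f_m=1]$ and $k\ne l$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is $L\ge1$, depending only on $m$, such that $\Pi\ge(p_k+p_l-1)_+^L\prod_{j\ne k,l}p_j^L$. For $m\ge m_0$ we may take $L=\log m$.
\item If $m\ge m_0$ and all $p_j\ge\delta>0$, then $\Pi\ge(p_k+p_l-1)_+^{2K}\delta^{\lambda_m}$.
\item If $m\ge m_0$, all $p_j\ge\delta>0$, and $p_k\ge1-q$ with $q>0$, then $\Pi\ge2^{-K}\delta^{\lambda_m}-(2q)^{m/10}$.
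\end{enumerate}
\end{lemma}

\begin{proof}
Let $x(t)$ be the pattern of ballot $t$, and let $M_j(t)$ be the conditional expectation of $f_j$ given the first $t$ ballots. Then
\begin{equation}\label{eq:mart}
M_j(t)=M_j(t-1)+\Delta_j(t)x_j(t),
\end{equation}
where $M_j(t-1)$ and $\Delta_j(t)$ depend only on the first $t-1$ entries of $r^j$. Moreover, $|\Delta_j(t)|\le\min\{M_j(t-1),1-M_j(t-1)\}$. Put $\theta_j(t):=\Delta_j(t)/M_j(t-1)\in[-1,1]$, with $0/0=0$.

\medskip\noindent\textbf{(a) and (b).} Take the exponents from part 2 of Lemma~\ref{lem:one}, and set
\[
B(t):=(M_k(t)+M_l(t)-1)_+^{2K}\prod_{j\ne k,l}M_j(t)^{c_j}.
\]
When $B(t-1)>0$, the ratio $B(t)/B(t-1)$ has exactly the form treated in part 2. Hence $B$ is a submartingale. As $B(N)$ is the indicator that all $f_j$ equal $1$, we get $\Pi\ge B(0)$. This proves (b), and proves (a) for $m\ge m_0$ provided $\log m_0\ge2K$. For smaller $m$, the same argument with part 1 gives (a) with $L=2c$.

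\medskip\noindent\textbf{(c).} Take the exponents for $\Sigma=\{k\}$. Call step $t$ \emph{exceptional} if alternative (i) of part 3 fails for $\theta(t)$. This is determined by the first $t-1$ ballots. Let $\nu(t)$ count the exceptional steps up to time $t$, and set
\[
V(t):=1-\frac{2^{-\nu(t)}(1-M_k(t))}{2q},\qquad B(t):=V(t)_+^K\prod_{j\ne k}M_j(t)^{c_j}.
\]
Suppose $B(t-1)>0$. At an ordinary step, $V(t)/V(t-1)$ has the form $1+\alpha x_k(t)$, and (i) applies. At an exceptional step, $V(t)\ge V(t-1)$ because $1-M_k$ at most doubles, and (ii) applies. So $B$ is again a submartingale, with $B(0)\ge2^{-K}\delta^{\lambda_m}$.

We have $B(N)\le1$. Also, $B(N)=0$ unless all $f_j$ equal $1$ or the event
\[
G:=\{f_j=1\text{ for all }j\ne k,\text{ and }2^{\nu(N)}>1/(2q)\}
\]
occurs. It remains to show that $\Pr[G]\le(2q)^{m/10}$.

Choose a set $J$ of $\lfloor m/2\rfloor$ pairwise non-adjacent links, not containing $k$. Their signs are independent by (P2). We have $\E\sqrt{1+\theta x_j}\le1$ always, and $\E\sqrt{1+\theta x_j}\le2^{-0.3}$ when $|\theta|\ge0.99$. At an exceptional step, the latter applies to at least $m/3$ links of $J$. Therefore
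\[
2^{m\nu(t)/10}\prod_{j\in J}\sqrt{M_j(t)}
\]
is a non-negative supermartingale starting at a value at most $1$. On $G$ its final value exceeds $(2q)^{-m/10}$, and Markov's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:cycle}
For each $m\ge3$ there is a finite $\kappa$, equal to $\lambda_m$ when $m\ge m_0$, with the following property. If $0<\delta\le1/10$ and all $p_j\ge\delta$, then at least one of the following holds:
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item $Q:=\Pr[f_1=\dots=f_m]\gtrsim\delta^\kappa$;
\item there are $i$ and $\sigma=\pm1$ such that $\Pr\bigl[f_j\ne\one[\sigma r^j_i=1]\bigr]\le\delta$ for every $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\rho:=\delta/6$. Observe that $Q$ is unchanged if every $f_j$ is replaced by $1-f_j$.

\medskip\noindent\textbf{Step 1: Unbalanced functions.} Consider any functions for which all $p_j\ge\rho$ and some $|p_j-\frac12|\ge\rho$. If $n$ of the $p_j$ are below $0.4$, we claim that
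\begin{equation}\label{eq:unbal}
Q\gtrsim\rho^{(n+2)L}.
\end{equation}
If some pair has $p_k+p_l\ge1+\rho/2$, this follows from Lemma~\ref{lem:many}(a). Otherwise, every $1-p_j$ is at least $\rho/2$, and at most one is below $0.4$. For distinct $j,k,l$ we have
\[
2p_j-1=(p_j+p_k-1)+(p_j+p_l-1)-(p_k+p_l-1).
\]
So some pair of means has a sum differing from $1$ by at least $2\rho/3$. That sum must be at most $1-2\rho/3$. Applying Lemma~\ref{lem:many}(a) to the functions $1-f_j$ with this pair gives $Q\gtrsim\rho^{2L}$.

\medskip\noindent\textbf{Step 2: Balanced functions.} Suppose all $|p_j-\frac12|\le\rho$. We show that (II) holds or $Q\gtrsim\rho^{3L+1}$. In the notation of \eqref{eq:mart}, let $T_j$ be the first $t$ for which
\[
|M_j(t-1)-\tfrac12|+|\Delta_j(t)|>\rho.
\]
It exists because $M_j(N)\in\{0,1\}$, and $|M_j(t)-\frac12|\le\rho$ for all $t<T_j$. The label $Y_j:=(T_j,\operatorname{sign}\Delta_j(T_j))$ is a function of $r^j$ alone.

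Let $T:=\min_jT_j$. The event $T=t$ is determined by the first $t-1$ ballots. Call the history before ballot $T$ \emph{decisive} if all $\Delta_j(T)$ have the same sign and absolute value at least $\frac12-2\rho$.

Fix a history that is not decisive, and choose $h$ with $T_h=T$. Complementing all functions if necessary, assume $M_h(T-1)\ge\frac12$. Let $y_j$ be the sign of $\Delta_j(T)$, taking $1$ for zero. We choose a ballot for individual $T$ as follows.
\begin{itemize}
\item If $y$ is non-constant, take a ballot with pattern $y$. Then all $M_j(T)\ge\frac12-\rho$, and $M_h(T)>\frac12+\rho$.
\item If $y$ is constant, some $k$ has $|\Delta_k(T)|<\frac12-2\rho$. Choose $k\ne h$ if possible, and take the pattern $y$ with entry $k$ reversed. Then $M_k(T)\ge\rho$, and all other $M_j(T)\ge\frac12-\rho$. If $k\ne h$, then $M_h(T)>\frac12+\rho$. If $k=h$ was forced, then $M_j(T)\ge1-3\rho$ for all $j\ne k$.
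\end{itemize}
This ballot has probability $1/m!$. After it is cast, \eqref{eq:unbal} applies to the functions of the remaining individuals, with $n\le1$. Consequently
\[
Q\gtrsim\rho^{3L}\Pr[\text{the history is not decisive}].
\]

We may thus assume that the history is decisive with probability at least $1-\rho$. On a decisive history all labels $Y_j$ coincide. Let $u_y:=\Pr[Y_1=y]$ and $v_y:=\Pr[Y_2=y]$. By \eqref{eq:cov},
\[
1-\rho\le\Pr[Y_1=Y_2]\le\sum_y\Bigl(u_yv_y+\frac{u_y-u_y^2+v_y-v_y^2}{6}\Bigr)\le\frac13+\frac13\sum_y(u_y^2+v_y^2)\le\frac23+\frac13\max_yu_y.
\]
Hence there is a fixed $(i,\sigma)$ such that, with probability at least $1-4\rho$, the history is decisive with label $(i,\sigma)$. Given such a history, $f_j$ differs from $\one[\sigma r^j_i=1]$ with probability $\frac12-|\Delta_j(i)|\le2\rho$. The total error is at most $6\rho=\delta$, which is (II).

Steps 1 and 2 prove the proposition for every $m$ with $\kappa=(m+2)L+1$.

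\medskip\noindent\textbf{Step 3: The exponent $\lambda_m$.} Let $m\ge m_0$, so that $L=\log m$. If at most one $p_j$ is below $0.4$, Steps 1 and 2 give the exponent $3L+1\le\lambda_m$. If two of the $p_j$ are at least $0.6$, Lemma~\ref{lem:many}(b) gives (I).

In the remaining case, let $p_k$ be the largest mean. All other means are below $0.6$, and two of them are below $0.4$. If $1-p_k\ge\delta^{m/2}$, apply Lemma~\ref{lem:many}(a) to the functions $1-f_j$, using those two links as the distinguished pair. Since $m!\ge m^{m/2}$, this gives
\[
Q\gtrsim\delta^{(m/2)\log m}\ge\delta^{\lambda_m}.
\]
Otherwise, Lemma~\ref{lem:many}(c) with $q=\delta^{m/2}$ gives
\[
Q\ge2^{-K}\delta^{\lambda_m}-\delta^{m^2/30}\ge2^{-K-1}\delta^{\lambda_m},
\]
because $m^2/30\ge\lambda_m+K+1$ for large $m$.
\end{proof}

\subsection{The Probability of a Total Preference Cycle}

\begin{theorem}\label{thm:main}
For every $m\ge3$ there are $c_m>0$ and $\kappa<\infty$ such that, for all $N$ and every social welfare function $w$ on $m$ alternatives satisfying Unrestricted Domain and IIA,
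\[
\cyc(w)\ge c_m\,\eps(w)^{\kappa}.
\]
For all $m\ge m_0$, where $m_0$ is an absolute constant, one may take $\kappa=\log_2m!+1/\log_2m$.
\end{theorem}

\begin{proof}
Assume $\eps:=\eps(w)>0$, and put $\delta:=\eps/(2m^2)$. By Note~\ref{note:equal}, it suffices to find an enumeration whose link functions satisfy conclusion (I) of Proposition~\ref{prop:cycle}. Suppose there is none. Then (II) holds for every enumeration whose link functions all have mean at least $\delta$.

Let $D$ be the digraph on $\A$ with an arc $ab$ whenever the aggregate has $a\succeq b$ with probability at least $\delta$. It is semicomplete. If it were not strong, some non-empty proper set $S$ would have no incoming arc. Overwriting the comparisons between $S$ and its complement would then make $w$ split, while changing it with probability at most $m^2\delta<\eps$. So $D$ is strong.

If $D$ has a one-way arc, Lemma~\ref{lem:graph} gives a Hamiltonian cycle $a_1,\dots,a_m$ in which $a_1a_2$ is one-way. All its link functions have mean at least $\delta$, and $p_1>1-\delta$. This contradicts (II), which implies $p_1\le\frac12+\delta$. Hence $D$ contains every arc.

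Say that $(i,\sigma)$ \emph{governs} $ab$ if the events $\{s_{ab}(r_{ab})=1\}$ and $\{\sigma(r_{ab})_i=1\}$ differ with probability at most $\delta$. At most one $(i,\sigma)$ governs a given pair, since two distinct events of the second kind differ with probability at least $\frac12$.

Suppose the aggregate has $a\succ b$ with probability at least $\delta$. Then (II) holds for every enumeration with $a_1=a$ and $a_2=b$. It says that a single $(i,\sigma)$ governs $ab$ and each reversed link $a_{j+1}a_j$ with $j\ge2$. Taking $a_3=c$, and then $a_m=c$, shows that this $(i,\sigma)$ governs $cb$ and $ac$ for every third alternative $c$.

At least one such pair $ab$ exists, for otherwise $w$ would be within $m^2\delta$ of the null function. A governed pair has aggregate strict preference with probability at least $\frac12-\delta\ge\delta$, so the argument can be repeated from it. As in the standard proofs of Arrow's theorem, the moves $ab\mapsto ac$ and $ab\mapsto cb$ reach all ordered pairs. Thus one $(i,\sigma)$ governs them all. Then $w$ is within $m^2\delta<\eps$ of an $(i,\sigma)$-dictatorial function, a contradiction.
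\end{proof}

\subsection{Further Insights: Optimality and Weak Ballots}\label{sec:further}

We first show that, for $m\ge m_0$, the exponent in Theorem~\ref{thm:main} cannot be lowered by more than $1/\log m$.

\begin{proposition}\label{prop:sharp}
For all $m\ge3$ and $N\ge1$, there is a $w$ with $\eps(w)=2^{-N}$ and $\cyc(w)=\eps(w)^{\log m!}$. Hence the bound of Theorem~\ref{thm:main} fails for every $\kappa<\log m!$. It still fails if Unanimity and Non-Dictatorship are assumed.
\end{proposition}

\begin{proof}
Let the aggregate have $a_j\succ a_k$ for $1\le j<k\le m$, with one exception: for $1\le j<m$, it has $a_{j+1}\succ a_j$ when every individual has that strict preference.

Every non-empty proper subset of $\A$ separates one of these consecutive pairs, and both outcomes on that pair have probability at least $2^{-N}$. So the distance to the split functions is at least $2^{-N}$, with equality for $S=\{a_1\}$. The comparison of $a_1$ with $a_3$ is constant and strict, so all other degenerate functions are at distance at least $\frac12$. Thus $\eps(w)=2^{-N}$.

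A total cycle must enter each set $\{a_1,\dots,a_j\}$ with $j<m$, so it requires all $m-1$ exceptions. These also suffice. They occur exactly when every ballot is $a_m\succ\dots\succ a_1$, which gives $\cyc(w)=(m!)^{-N}$.

For the last assertion, add $N'$ individuals whose ballots are ignored, except that a strict preference shared by all $N+N'$ individuals is always adopted. The new function satisfies Unanimity. Both $\eps$ and $\cyc$ change by at most $m^22^{-N-N'}$, which tends to $0$ as $N'$ grows. In particular, $\eps>0$ for large $N'$, so Non-Dictatorship holds as well.
\end{proof}

We now return to arbitrary weak orders as ballots, and remove Unanimity from Formulation~\ref{form:lp}.

\begin{theorem}\label{thm:exact}
Let $m\ge3$, and let $w$ satisfy Unrestricted Domain and IIA. If no aggregate of $w$ has a total preference cycle, then $w$ is degenerate.
\end{theorem}

\begin{proof}
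Consider an enumeration none of whose link functions is identically $0$ on $\{-1,0,1\}^N$. We claim that, for some $(i,\sigma)$,
\begin{equation}\label{eq:exact}
f_j(r)=\one[\sigma r_i=1]\quad\text{for every $j$ and every row $r$ with }r_i\ne0.
\end{equation}

By Note~\ref{note:equal}, the $f_j$ are never all equal on a profile. None is identically $1$, since the rows on the other $m-1$ links can be chosen freely (Note~\ref{note:patterns}). So each takes both values.

Place a strict row $r$ on link $j$, and $-r$ on another link $k$. By Note~\ref{note:patterns}, the remaining rows can be chosen freely, which forces $f_j(r)\ne f_k(-r)$. Since $m\ge3$, all the $f_j$ agree on strict rows and satisfy $f_j(-r)=1-f_j(r)$ there. Their means are therefore $\frac12$. Proposition~\ref{prop:cycle}, with $\delta<\min\{2^{-N},1/10\}$, now proves \eqref{eq:exact} for strict rows.

Suppose \eqref{eq:exact} fails for some $j$ and some other row $r$. Place $r$ on link $j$. On the other links place strict rows with $i$th entry $-r_i$, chosen so that every other individual uses both signs. This is a profile on which all the link functions are equal, a contradiction. The claim follows.

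Now assume that $w$ is neither null nor split. Let $D$ have an arc $ab$ whenever $s_{ab}$ takes a non-negative value. Then $D$ is strong and semicomplete. A one-way arc would, by Lemma~\ref{lem:graph}, give an enumeration to which the claim applies and for which $f_1\equiv1$. So $D$ contains every arc.

Say that $(i,\sigma)$ governs $ab$ \emph{exactly} if $\one[s_{ab}(r)=1]=\one[\sigma r_i=1]$ whenever $r_i\ne0$. If $s_{ab}$ takes the value $1$, the claim applies to every enumeration beginning with $a,b$. It shows that a unique $(i,\sigma)$ governs $ab$ exactly, and that it also governs $ac$ and $cb$ exactly for every third alternative $c$. Such a pair $ab$ exists because $w$ is not null. Repeating these moves reaches all ordered pairs, so $w$ is $(i,\sigma)$-dictatorial.
\end{proof}

Unanimity excludes null, split and inversely dictatorial functions, so Theorem~\ref{thm:exact} contains Formulation~\ref{form:lp}.

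It also gives a complete recursive classification. Null and split functions have no total cycles. An $(i,\sigma)$-dictatorial function can have one only when $i$ is indifferent between all alternatives. Hence it has none exactly when the function of the other $N-1$ individuals, obtained by making $i$ completely indifferent, has none. At $N=0$ we are left with a single relation, which by Lemma~\ref{lem:graph} has no total cycle exactly when it is null or split.

Finally, on strict profiles, an $(i,\sigma)$-dictatorial function agrees with the function that copies or reverses ballot $i$. It follows that $\eps(w)$ is the distance from $w$ to the IIA functions without total cycles.

\section{Conclusion}

Total preference cycles cannot be made negligible by enlarging the electorate. With uniformly random strict ballots, an IIA function at distance $\eps$ from the degenerate ones produces them with probability at least $c_m\eps^\kappa$, and the optimal exponent is $\log_2m!+o(1)$ as $m\to\infty$. A function that is asymptotically extremal for the exponent keeps a fixed ranking and lets only a unanimous vote reverse a consecutive pair.

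We have not determined the exact exponent for each $m$. It is not always $\log_2m!$, since Keller's examples~\cite{keller} require an exponent of at least $3$ when $m=3$. The exponent for other distributions of ballots, including those with ties, is also left open.

\appendix
\section{Proofs and Supplementary Results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Hamiltonian cycles exist by Camion's theorem. Suppose none contains a one-way arc. Then $m\ge4$, and every Hamiltonian cycle $v_1\dots v_m$ can be traversed in both directions.

Suppose $v_iv_{i+2}$ is a one-way arc. Then $v_{i+1}v_{i+3}$ is not an arc, since otherwise exchanging $v_{i+1}$ and $v_{i+2}$ would give a Hamiltonian cycle through $v_iv_{i+2}$. So $v_{i+3}v_{i+1}$ is one-way. Likewise, if $v_{i+2}v_i$ is one-way, then so is $v_{i+1}v_{i+3}$. Thus, if one chord of length two is one-way, all are, and their directions alternate. In that case $m$ is even and, after rotating the labels,
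\[
v_1v_3\dots v_{m-1}v_mv_{m-2}\dots v_2
\]
is a Hamiltonian cycle with a one-way arc, a contradiction.

So every chord of length two of every Hamiltonian cycle is present in both directions. Exchanging consecutive vertices therefore always gives another Hamiltonian cycle. Such exchanges generate all orderings, so there is no one-way arc, a contradiction.
\end{proof}

The rest of the appendix proves Lemma~\ref{lem:one}. Given weights $c_j>0$ and parameters $\theta_j\in[-1,1]$ on all $m$ links, write, for a set $I$ of links,
\[
Z(I):=\E\prod_{j\in I}(1+\theta_jx_j)^{c_j},\qquad c(I):=\sum_{j\in I}c_j,\qquad\Gamma(I):=\sum_{j\in I}c_jg(\theta_j),
\]
where $g(\theta):=\log(1+|\theta|)\ge|\theta|$. If $I$ is an interval of $\ell<m$ links, keeping only signs that agree with those of the $\theta_j$ gives, by (P1),
\begin{equation}\label{eq:single}
\log Z(I)\ge\Gamma(I)-\log(\ell+1)!.
\end{equation}
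This estimate is useful for large parameters. Small parameters need a different one.

\begin{alemma}\label{lem:small}
There is an absolute $\eta_0\in(0,\frac12]$ such that $Z(I)\ge1$ whenever $c_j\ge36$ and $|\theta_j|\le\eta_0$ for all $j\in I$.
\end{alemma}

\begin{proof}
Let $\varphi:=\ln\cosh$. For real $t_j$, put $u_j:=t_j-(t_{j-1}+t_{j+1})/3$. Let $J$ be a set of pairwise non-adjacent links. For $j\notin J$, the conditional expectation of $x_j$ given $(x_i)_{i\in J}$ depends only on the neighbours of $j$ in $J$. It is an odd function of at most two independent signs, hence linear, and its coefficients are $-1/3$ by (P3). Conditional Jensen's inequality gives
\[
\ln\E e^{\sum_jt_jx_j}\ge\sum_{j\in J}\varphi(u_j).
\]
The links can be partitioned into three such sets $J$. Also, $t_j/3$ is the average of $u_j$, $t_{j-1}/3$ and $t_{j+1}/3$, so convexity and summation give $\sum_j\varphi(t_j/3)\le\sum_j\varphi(u_j)$. Therefore
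\[
\ln\E e^{\sum_jt_jx_j}\ge\tfrac13\sum_j\varphi(t_j/3).
\]
For $j\in I$, write $\theta_j=\tanh\xi_j$, so that $1+\theta_jx_j=e^{\xi_jx_j}/\cosh\xi_j$. Take $t_j=c_j\xi_j$ on $I$ and $t_j=0$ elsewhere. By convexity, $\varphi(c_j\xi_j/3)\ge(c_j/36)\varphi(12\xi_j)$. Hence
\[
\ln Z(I)\ge\sum_{j\in I}c_j\Bigl(\frac{\varphi(12\xi_j)}{108}-\varphi(\xi_j)\Bigr).
\]
Every term is non-negative for small $\eta_0$, because $\varphi(12\xi)/\varphi(\xi)\to144$ as $\xi\to0$.
\end{proof}

Put $g_1:=g(\eta_0)/48$, define $\eta_1>0$ by $g(\eta_1)=g_1$, and set $K:=4/g_1\ge36$. Call link $j$ \emph{active} if $|\theta_j|>\eta_1$. When some link is inactive, a \emph{run} is a maximal interval of active links that contains a link with $|\theta_j|>\eta_0$. For a run $I$ flanked by the inactive links $j'$ and $j''$, which may coincide, put
\[
\Lambda(I):=2g_1(c_{j'}+c_{j''}).
\]
Distances between links are measured in $\Z_m$.

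\begin{alemma}\label{lem:runs}
Suppose some link is inactive, and $36\le c_j\le c_i\log(\operatorname{dist}(i,j)+2)$ for all $i,j$. Then $\Lambda(I)\le\Gamma(I)/2$ for every run $I$. If $\log Z(I)\ge\Lambda(I)$ for every run, then $Z(\Z_m)\ge1$.
\end{alemma}

\begin{proof}
Let a run have length $\ell$ and least weight $c$. Then $\Lambda(I)\le4g_1c\log(\ell+2)$ and $\Gamma(I)\ge g_1c\max\{48,\ell\}$. The first claim follows from $8\log(\ell+2)\le\max\{48,\ell\}$.

The factor of a flanking link $j$ is always at least $(1-\eta_1)^{c_j}\ge2^{-2g_1c_j}$. Remove the flanking links, and let $I_0$ consist of the remaining links outside the runs. By (P2), the runs and $I_0$ are mutually independent, and $Z(I_0)\ge1$ by Lemma~\ref{lem:small}. Thus $\log Z(\Z_m)\ge\sum_I(\log Z(I)-\Lambda(I))$, where the sum is over runs.
\end{proof}

Until the final proof, $m$ is sufficiently large. All thresholds and implied constants are absolute.

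Fix a set $\Sigma$ of one or two links, and let $d_j$ be the distance from $j$ to $\Sigma$. Define
\begin{equation}\label{eq:weights}
c_j:=\min\{\gamma,\ K\log(d_j+2)\},\qquad\text{with $\gamma$ chosen so that }\sum_{j\notin\Sigma}c_j=\lambda_m.
\end{equation}
For $0\le\gamma\le\log m$, the sum is continuous in $\gamma$ and equals $m\gamma-O(m^{1/K}\log m)$. By Stirling's formula, there is a solution $\gamma=\log(m/e)+o(1)$. Thus $K\le c_j\le\log m$, and $c_j=K$ on $\Sigma$. These weights satisfy the hypothesis of Lemma~\ref{lem:runs}, since $\log(d+t+2)\le\log(d+2)\log(t+2)$ for $d,t\ge0$.

\begin{alemma}\label{lem:weights}
The $i$th smallest weight is at least $\min\{\gamma,\frac K2\log(i+1)\}$. Every set $J$ of $h$ links satisfies
\[
c(J)\ge\log h!+\tfrac14\min\{h,m-h\}.
\]
\end{alemma}

\begin{proof}
At most $4d+2<(d+2)^2$ links have $d_j\le d$, which proves the first claim. For $i\le m/16$, this lower bound is at least $\log i+1$. That proves the second claim when $h\le m/16$. For larger $h$,
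\[
c(J)\ge\log m!-\gamma(m-h)=\log h!+\sum_{i=h+1}^m(\log i-\gamma).
\]
The average of the terms in the last sum increases with $h$. At $h=\lfloor m/16\rfloor$ it equals $\frac4{15}+o(1)>\frac14$, by Stirling's formula.
\end{proof}

Put $H:=\lceil2^{\sqrt{\log m}}\rceil$. This grows faster than every power of $\log m$ and more slowly than every positive power of $m$. Call link $j$ \emph{hard} if $|\theta_j|\ge1-m^{-2}$, and \emph{soft} otherwise. The next two lemmas use the weights \eqref{eq:weights}.

\begin{alemma}\label{lem:manysoft}
If more than $H^3$ links are soft, then $Z(\Z_m)\ge1$.
\end{alemma}

\begin{proof}
For any set $J$ of hard links, $\Gamma(J)\ge(1-m^{-2})c(J)\ge c(J)-1$.

First, let $I$ be an interval, or the whole cycle, consisting of active links and containing $n>H$ soft links. We claim that
\begin{equation}\label{eq:long}
\log Z(I)\ge\log m.
\end{equation}
Let $R:=\lceil\log^2m\rceil$. Number the soft links in order along $I$, and delete those numbered $1,R+1,2R+1,\dots$. The number $b=\lceil n/R\rceil$ of deleted links satisfies $bR\le2n$ and $2\le b\le n/2$. Each deleted factor is at least $m^{-2\log m}\ge2^{-2R}$.

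What remains consists of at most $b+1$ independent intervals, each with fewer than $R$ soft links. Let the $i$th contain $h_i$ hard links, and put $h:=\sum_ih_i$. By (P1), any prescribed signs on these intervals have probability at least the reciprocal of
\[
\prod_i(h_i+R)!\le(h+R)!\,(R!)^b\le h!\,(2m)^RR^{2n}.
\]
Here we used $(u+R)!\,(v+R)!\le(u+v+R)!\,R!$. Prescribe the signs of the $\theta_j$. By Lemma~\ref{lem:weights}, the hard links contribute at least $\log h!-1$ to the logarithm of the product. The surviving soft links are active, so they contribute at least $g_1\log(\lceil n/2\rceil!)$. Hence
\[
\log Z(I)\ge g_1\log(\lceil n/2\rceil!)-2n(\log R+2)-R\log(2m)-1.
\]
The first term is $\Omega(n\sqrt{\log m})$, and the others are $O(n\log\log m)$. This proves \eqref{eq:long}.

If all links are active, \eqref{eq:long} proves the lemma. Otherwise, we verify the condition of Lemma~\ref{lem:runs} for a run $I$ of length $\ell$. Note that $\Lambda(I)\le\log m$.
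\begin{itemize}
\item If $I$ has more than $H$ soft links, use \eqref{eq:long}.
\item If $\ell\le H^2$, then $\frac K2\log(\ell+1)\le\gamma$. Lemma~\ref{lem:weights} gives $\Gamma(I)\ge g_1c(I)\ge2\log(\ell+1)!$. By \eqref{eq:single}, $\log Z(I)\ge\Gamma(I)/2\ge\Lambda(I)$.
\item Otherwise $\ell>H^2$, and $m-\ell\ge H^3-H\ge H^2$ because all but at most $H$ soft links lie outside $I$. We have $\Gamma(I)\ge c(I)-H\log m-1$. Lemma~\ref{lem:weights} and \eqref{eq:single} give
\[
\log Z(I)\ge H^2/4-(H+1)\log m-1\ge\log m.\qedhere
\]
\end{itemize}
\end{proof}

\begin{alemma}\label{lem:fewsoft}
Suppose at most $H^3$ links outside $\Sigma$ are soft, and let $F(x):=\prod_{j\notin\Sigma}(1+\theta_jx_j)^{c_j}$. If $\Sigma=\{k\}$, then $\E F\ge1$. If $\Sigma=\{k,l\}$, then $\E\bigl[F\,\one[x_k=s,\ x_l=-s]\bigr]\ge1$ for both $s=\pm1$.
\end{alemma}

\begin{proof}
Negating both $\theta$ and $x$ if necessary, assume that $\theta_j\ge0$ for at least half of the links outside $\Sigma$. When $|\Sigma|=2$, name its links so that the prescribed signs are $x_k=-1$ and $x_l=1$. When $|\Sigma|=1$, prescribe $x_k=-1$. It suffices to find one pattern $z$ with the prescribed signs and $F(z)\Pr[x=z]\ge1$.

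Let $y$ have the prescribed signs on $\Sigma$. Elsewhere, let $y_j=1$ if $\theta_j\ge0$, and $y_j=-1$ otherwise. Then $y$ is non-constant. Call $j\notin\Sigma$ \emph{movable} if it is soft and $1-|\theta_j|\ge(d_j\log m)^{-2}$. Summing over the links outside $\Sigma$ that are not movable,
\begin{equation}\label{eq:deficit}
\sum_jc_j(1-g(\theta_j))\le\frac{\log m}m+\frac{4K}{\log^2m}\sum_{d\ge1}\frac{\log(d+2)}{d^2}\le\frac1{\log m}.
\end{equation}
If no link is movable, this gives $F(y)\ge m!$, and $z=y$ works by (P1).

Otherwise, choose a movable link $j$ with $d:=d_j$ as large as possible. Let $z$ agree with $y$, except that $z_j=-1$. There are at most $\min\{4d,H^3\}$ movable links, each of weight at most $K\log(d+2)$. The factor of $F(z)$ at $j$ is at least $(d\log m)^{-2c_j}$, and the other movable factors are at least $1$. With \eqref{eq:deficit}, this gives
\begin{equation}\label{eq:loss}
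\log F(z)\ge\log m!-K\log(d+2)\bigl(\min\{4d,H^3\}+2\log(d\log m)\bigr).
\end{equation}

We recover this loss by counting the strict orders with pattern $z$. Removing links $k$ and $j$, which both have sign $-1$, leaves two paths with at least $d$ alternatives each. One of them, say $Y$, has $n\ge(m-4)/4$ links of sign $1$. Call the other $X$.

Cut $Y$ at these $n$ links into $n+1$ blocks. Rank each block as $z$ requires, and place it entirely above the next block. The first alternative of $Y$ is then above its last, with at least $n-1$ alternatives, and so at least $n$ gaps, between them. Fix a ranking of $X$ that agrees with $z$. Every order-preserving insertion of $X$ into these gaps gives sign $-1$ to both removed links, and hence has pattern $z$. With $d':=\min\{d,H^4\}$, we obtain
\begin{equation}\label{eq:gain}
m!\,\Pr[x=z]\ge\binom{n+|X|-1}{|X|}\ge\binom{n+d'-1}{d'}\ge\Bigl(\frac n{d'}\Bigr)^{d'}\ge m^{d'/2}.
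\end{equation}

If $d\le H^4$, the term subtracted in \eqref{eq:loss} is $O(d\sqrt{\log m}\,\log\log m)$. If $d>H^4$, it is $O(H^3\log m)$. In both cases it is at most $\frac12d'\log m$ for large $m$. So \eqref{eq:loss} and \eqref{eq:gain} give $F(z)\Pr[x=z]\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $[u]$ be the point of $[-1,1]$ nearest to $u$. Then
\begin{equation}\label{eq:trunc}
(1+\alpha x_k)_+\ge1+[\alpha]x_k,\qquad(1+\alpha x_k+\beta x_l)_+^2\ge(1+[2\alpha]x_k)(1+[2\beta]x_l).
\end{equation}
The first inequality is immediate. For the second, we may assume that the right side is non-zero. Then $1+2\alpha x_k\ge1+[2\alpha]x_k>0$, and likewise for $l$, so the AM--GM inequality applies. In parts 1 and 2, put $\theta_k:=[2\alpha]$ and $\theta_l:=[2\beta]$, and choose $s=\pm1$ with $1+\alpha s-\beta s\ge1$.

\medskip\noindent\textbf{Part 1.} Let $m\ge3$ be arbitrary, and give every link the weight $c:=2(\log m!)/g_1\ge36$. Suppose some link is inactive. Every run has $\Gamma(I)\ge2\log m!$, so \eqref{eq:single} gives $\log Z(I)\ge\Gamma(I)/2$. Lemma~\ref{lem:runs} and \eqref{eq:trunc} then prove the claim. If all links are active, consider the non-constant pattern with $x_k=s$, $x_l=-s$, and $x_j=\operatorname{sign}\theta_j$ elsewhere. It alone contributes at least $2^{cg_1}/m!\ge1$ to the expectation.

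\medskip\noindent\textbf{Part 2.} Use the weights \eqref{eq:weights}. If more than $H^3$ links outside $\Sigma$ are soft, apply Lemma~\ref{lem:manysoft} and \eqref{eq:trunc}, recalling that $c_k=c_l=K$. Otherwise, apply Lemma~\ref{lem:fewsoft} with the chosen $s$.

\medskip\noindent\textbf{Part 3.} Use the weights \eqref{eq:weights} again. If more than $H^3$ links other than $k$ are soft, Lemma~\ref{lem:manysoft} with $\theta_k:=[\alpha]$, together with \eqref{eq:trunc}, gives (i). Otherwise, Lemma~\ref{lem:fewsoft} gives (ii), since $H^3\le m/10$ for large $m$.
\end{proof}

\end{document}
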